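\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\def\e{{\bf e}}\def\g{{\bf g}}\def\q{{\bf q}}\def\u{{\bf u}}\def\v{{\bf v}}
\def\w{{\bf w}}\def\x{{\bf x}}\def\y{{\bf y}}\def\z{{\bf z}}\def\0{{\bf 0}}
\def\U{{\bf U}}\def\Z{{\bf Z}}\def\bt{{\boldsymbol\theta}}
\def\EB{{\mathbb E}}\def\PB{{\mathbb P}}\def\RB{{\mathbb R}}
\def\CB{{\mathbb C}}\def\ZB{{\mathbb Z}}
\def\AM{{\mathcal A}}\def\CM{{\mathcal C}}\def\GM{{\mathcal G}}
\def\SM{{\mathcal S}}\def\WM{{\mathcal W}}\def\XM{{\mathcal X}}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Extrapolated Quantized Epoch-SGD:\\ How Many Epochs Does Strongly Convex Learning Need?}
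\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Quantized epoch-SGD (QESGD) saves communication by sending the parameter as an offset from a center, using $b$ bits per coordinate. The center is broadcast in full precision once per epoch. We determine how many epochs are needed for smooth strongly convex objectives, given $N$ stochastic gradients of bounded variance and a server that computes in full precision. Let $b$ be a large enough constant, let $N$ be large, and let the dimension satisfy $d\ge3\ln N$. Over all methods and all quantizers with $bd$ bits per step, the least number of epochs that gives the $O(1/N)$ error of unquantized SGD is $\log_p\ln N+O(1)$ if the gradient has $p\ge2$ bounded derivatives. It is $\log^*N+O(1)$ for Gevrey objectives of order greater than one. It is exactly two if the gradient is holomorphic and Lipschitz on a complex tube of radius $R$. The upper bounds come from a new method, E\underline{x}trapolated \underline{QESGD} (XQESGD), which quantizes at random coarser scales and extrapolates to zero quantization error. In the holomorphic case even one epoch has no error floor. On shifted grids of spacing at least $\delta$, where $\delta$ divides the parameter range, and for $d\ge9\ln^3N$, the minimax error of one epoch is $N^{-\omega}$ up to a factor $O(\ln^4N)$. Here $\omega=\frac2\pi\arcsin\sech\frac{\pi r}{2R}$ and $r=\delta\sqrt{d/12}$.
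\end{abstract}

\section{Introduction}
Training a model usually means solving
\begin{align}\label{eq:obj}
\min_{\w\in\RB^d}f(\w):=\EB_i[f_i(\w)],
\end{align}
where $f_i$ is the loss on a random instance. Suppose $f$ is smooth and $\mu$-strongly convex, and the stochastic gradients have variance $\sigma^2$. Then $N$ steps of stochastic gradient descent (SGD) give error of order $\sigma^2/(\mu N)$ for large $N$, and this order is optimal \citep{ny83}.

On a Parameter Server, each step sends a parameter to the workers and a gradient back. Gradients can be quantized without bias \citep{qsgd}. Parameters are harder, because a gradient computed at a randomly rounded point is biased even if the rounding is not. Accordingly, the bounds of \citet{li17}, \citet{kr19} and \citet{liu25} for quantized parameters contain an error floor that does not decrease with $N$. Recent lower bounds and scaling laws treat other constraints, namely quantized gradients \citep{kim26} and rounded features in linear models \citep{wm26}.

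The usual remedy is to quantize the offset from a center that the workers store. Some methods update the workers' copy at every step \citep{mcm,ef21p}, so each message is needed to decode the later ones. Bit centering \citep{halp} moves the center only once per epoch. \citet{qesgd} combine it with epoch-SGD \citep{hk14} to obtain QESGD. They prove an $O(1/t)$ error after $t$ epochs with a slowly growing bit width, and they observe that eight bits work well in practice. \citet{docofl} use a related scheme in federated learning. In such methods, every new epoch requires a new center to reach the workers. It is therefore natural to ask how many epochs are needed to match SGD at a constant bit width.

In this paper we answer this question, and the answer depends on how smooth $f$ is. Let $T^*$ be the least number of epochs with which some method, sending $bd$ bits to the workers per step, guarantees error $9\sigma^2/(\mu N)$. The server computes in full precision, and the gradients and the output are not quantized. Table~\ref{tab:main} gives $T^*$. The lower bounds hold for arbitrary vector quantizers and adaptive methods. The upper bounds are attained by a new method, E\underline{x}trapolated \underline{QESGD} (XQESGD).

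\begin{table}[htb]
\centering
\begin{tabular}{|l|c|}\hline
Regularity of $\nabla f$ & Number of epochs $T^*$\\ \hline
$p\ge2$ bounded derivatives & $\log_p\ln N+O(1)$\\ \hline
Gevrey of order $\gamma>1$ & $\log^*N+O(1)$\\ \hline
holomorphic and Lipschitz on a tube & $2$\\ \hline
\end{tabular}
\caption{Results under Assumptions~\ref{ass:convex}--\ref{ass:class}, for large $N$ and $d\ge3\ln N$. The bit width is a constant that satisfies (\ref{eq:b0}) in the first two rows, and $b\ge3$ in the last.}\label{tab:main}
\end{table}

For the last class, which contains regularized logistic regression, we also find what can be done with no re-centering at all. There is no error floor. On uniform grids in high dimension, the minimax error is $N^{-\omega(r/R)}$ up to logarithmic factors (Theorems~\ref{thm:one} and~\ref{thm:onelower}). Here $r$ is the Euclidean size of the rounding error, $R$ is the radius of the tube, and
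\begin{align}\label{eq:omega}
\omega(t)=\frac2\pi\arcsin\sech\frac{\pi t}2=\int_t^\infty\sech\frac{\pi u}2\,du .
\end{align}

Several of our tools come from elsewhere. Adding noise on purpose and extrapolating to zero noise is the idea of SIMEX in statistics \citep{simex} and of zero-noise extrapolation in quantum computing \citep{zne}. \citet{bach21} applies Richardson extrapolation in optimization. Our formula for the analytic case is of Carleman type \citep{gk33}. It is classical that analytic continuation retains a fixed fraction of the accurate digits; see \citet{dt19} and \citet{tref20}. Doubly logarithmic lower bounds are known for second-order oracles \citep{ass19}, where one counts queries and not epochs. What we add is that these one-dimensional extrapolation problems govern quantized training. In high dimension every codebook has large holes, a minimizer can hide in one of them, and extrapolating across the hole is essentially the best that any method can do.

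\section{Preliminary}
We write $\w^*$ for the minimizer of (\ref{eq:obj}), $\|\cdot\|$ for the Euclidean norm, and $B(\w,\rho)$ for a closed ball. Let $\WM=[-W,W]^d$ and $D=W\sqrt d$. The \emph{error} of an output $\hat\w$ is $\EB f(\hat\w)-f(\w^*)$. Derivatives $\nabla^nf$ are measured in the operator norm, which equals $\sup_{\|\u\|=1}|\nabla^nf[\u,\dots,\u]|$ \citep{banach}. The number of times $\ln$ must be applied to $N$ to reach a value at most $1$ is $\log^*N$.

\begin{assumption}\label{ass:convex}
The function $f$ is $\mu$-strongly convex and $L$-smooth on $\RB^d$, where $L>\mu>0$, and $\w^*\in\WM$.
\end{assumption}

\begin{assumption}\label{ass:noise}
Given the past and a query $\q$, the workers return $\g$ with $\EB\g=\nabla f(\q)$ and $\EB\|\g-\nabla f(\q)\|^2\le\sigma^2$, where $\sigma>0$.
\end{assumption}

\begin{assumption}\label{ass:class}
For a given $R>0$, the function $f$ belongs to one of the following classes.
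\begin{itemize}
\item $\SM_p$, for an integer $p\ge1$: $f\in C^{p+1}$ and $\|\nabla^{n+1}f\|\le LR^{1-n}M_n$ for $1\le n\le p$, with $M_n=1$. We set $M_n=\infty$ for $n>p$.
\item $\GM_\gamma$, for $\gamma>1$: $f\in C^\infty$ and $\|\nabla^{n+1}f\|\le LR^{1-n}M_n$ for all $n\ge1$, with $M_n=(n!)^\gamma$.
\item $\AM$: $\nabla f$ has a holomorphic $L$-Lipschitz extension to the tube $\{\z\in\CB^d:\|\im\z\|<R\}$.
\end{itemize}
\end{assumption}

For example, logistic regression with features of norm at most $1$ and regularizer $\frac\mu2\|\w\|^2$ is in $\AM$ with $R=\pi/2$ and $L=\mu+\frac12$. This follows from $|4\cosh^2(z/2)|\ge2$ for $|\im z|\le\pi/2$.

The parameters $\mu,L,\sigma,D,R,p,\gamma$ are fixed and known. The constants $c,C>0$ and the threshold in ``large $N$'' may depend on them. They may also depend on $b$ when $b$ is said to be fixed. They never depend on $d$ or $N$.

We write $\epsilon=1/\ln N$. From (\ref{eq:omega}) and $u\sech(\pi u/2)\le1$ we have
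\begin{align}\label{eq:omegafacts}
t\sech(\pi t/2)\le1-\omega(t)\le t,\qquad|\omega(t')-\omega(t)|\le|\ln(t'/t)| .
\end{align}
In particular, multiplying $t$ by $1+O(\epsilon)$ changes $N^{-\omega(t)}$ by at most a constant factor.

\subsection{Quantization}
We use subtractive dithering \citep{dither}. For a spacing $\Delta>0$ and a shift $\u\in[0,1)^d$, let
\[
Q_{\Delta,\u}(\x)_i=\Delta\big(u_i+\lfloor x_i/\Delta-u_i+1/2\rfloor\big).
\]
This is a nearest point to $\x$ in the shifted grid $\Delta(\ZB^d+\u)$.

\begin{lemma}\label{lem:quant}
\begin{enumerate}
\item[(i)] If $\u$ is uniform, then $Q_{\Delta,\u}(\x)=\x+\Delta\U$ with $\U$ uniform on $[-\frac12,\frac12]^d$.
\item[(ii)] If $d\ge9\ln^3N$, then each of the events $\|\U\|^2\ge(1+\epsilon)d/12$ and $\|\U\|^2\le(1-\epsilon)d/12$ has probability at most $N^{-2}$.
\item[(iii)] If $\Delta\ge2W/\ell$ for an integer $\ell\ge1$, then each coordinate of $Q_{\Delta,\u}$ takes at most $\ell+1$ values on $\WM$.
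\item[(iv)] If $b\ge3$ and $\Delta\sqrt d\ge9\rho2^{-b}$, then $Q_{\Delta,\u}$ takes at most $2^{bd}$ values on any ball of radius $\rho$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (i) holds because $x_i/\Delta-u_i$ is uniform modulo $1$. In (ii), the $U_i^2$ are independent, lie in $[0,\frac14]$ and have mean $\frac1{12}$. Hoeffding's inequality gives the bound $\exp(-2\epsilon^2d/9)\le N^{-2}$. In (iii), the argument of the floor ranges over an interval of length at most $\ell$.

For (iv), the grid cells that meet the ball lie in a ball of radius $\rho+\Delta\sqrt d$. The unit ball has volume at most $(2\pi e/d)^{d/2}$. So the number of these cells is at most $(\sqrt{2\pi e}\,(2^b/9+1))^d\le2^{bd}$.
\end{proof}

\subsection{Epochs and Motivation}
The following definition keeps only the communication pattern of QESGD.

\begin{definition}\label{def:method}
A \emph{$T$-epoch method} makes at most $N$ queries in $T$ consecutive epochs, whose lengths it may choose adaptively. It has a random seed that is shared with the workers and independent of the problem. At the start of epoch $t$, it fixes codebooks $\CM_{t,1},\dots,\CM_{t,N}\subset\RB^d$. If step $k$ falls in epoch $t$, the query must lie in $\CM_{t,k}$. The codebooks, the queries and the output $\hat\w\in\RB^d$ may depend on the seed and on all gradients received before they are chosen. The method \emph{uses $b$ bits} if every codebook has at most $2^{bd}$ points.
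\end{definition}

Thus the server may send anything at the start of an epoch, and then sends $bd$ bits per step. Distributed QESGD with constant bit width and preset scales is such a method: its codebooks are grids centered at $\w_t$.

Suppose that the server holds $\x$ and that its quantizer produces $\x+r\Z$, where $\Z$ is symmetric and $\|\Z\|\le1$. It cannot afford a finer grid, but a coarser grid costs no additional bits. So it can sample
\begin{align}\label{eq:F}
F(s)=\EB\nabla f(\x+s\Z)
\end{align}
at every $s\ge r$, while the value it needs is $F(0)=\nabla f(\x)$. Re-centering reduces the gap $r$. Extrapolation estimates $F(0)$ across the gap, and the smoother $f$ is, the wider the gap it can cross.

\section{XQESGD}
A \emph{rule} with gap $r$ is a random pair $(s,a)$, made of a scale $s\ge r$ and a weight $a\in\RB$. The server quantizes at scale $s$ and multiplies the returned gradient by $a$. We use two families of rules.

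\textbf{The difference rule $\mathsf D_n$.} For $j=1,\dots,n$, with probability $\binom nj/(2^n-1)$ take $s=jr$ and $a=(-1)^{j-1}(2^n-1)$. The rule $\mathsf D_1$ is ordinary quantization.

\textbf{The harmonic rule $\mathsf H_\Gamma$, for $\Gamma\ge1$.} Put $\omega=\omega(r/R)$ and
\begin{align}\label{eq:conformal}
\psi=\frac\pi{2R},\qquad A=\cosh\psi r,\qquad\zeta_0=\frac\pi2(1-\omega),\qquad\lambda=\frac2\pi\ln\Gamma ,
\end{align}
so that $A\cos\zeta_0=1$. Define
\[
P_0(\tau)=\frac{\sin2\zeta_0}{2\pi(\sinh^2\tau+\sin^2\zeta_0)},\qquad
P_1(\tau)=\frac{\sin2\zeta_0}{2\pi(\sinh^2\tau+\cos^2\zeta_0)} .
\]
These are the Poisson kernels at $\zeta_0$ of the left and right edges of the strip $0<\re\zeta<\pi/2$ \citep{widder}. Their integrals over $\RB$ are $\omega$ and $1-\omega$. Draw $\tau$ with density $P_0/\omega$, and define $s\ge r$ and $a$ by
\[
\cosh\psi s=A\cosh\tau,\qquad a=\omega\,\Gamma^{1-\omega}\cos\lambda\tau .
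\]

Algorithm~\ref{alg:run} runs SGD with a given rule. Algorithm~\ref{alg:main} is XQESGD. In every epoch except the last, it repeats the run and takes a majority, as in \citet{ny83}, so that the next center is reliable.

\begin{algorithm}[htb]
\caption{$\mathrm{Run}(\w,\rho,\text{rule},K)$}\label{alg:run}
\begin{algorithmic}
\STATE Let $r=4.5\rho2^{-b}$, $\XM=\WM\cap B(\w,\rho)$ and $\x_1=\w$;
\FOR{$k=1$ to $K$}
\STATE \textbf{All:} from the seed, draw $(s,a)$ from the rule with gap $r$, and an independent uniform $\u$;
\STATE \textbf{Server:} send the index of $\q_k=Q_{2s/\sqrt d,\u}(\x_k)$ in the set $Q_{2s/\sqrt d,\u}(B(\w,\rho))$;
\STATE \textbf{Workers:} return a stochastic gradient $\g_k$ at $\q_k$;
\STATE \textbf{Server:} let $\hat\g_k=a\g_k$, and let $\x_{k+1}$ be the projection of $\x_k-\frac4{\mu(k+1)}\hat\g_k$ onto $\XM$;
\ENDFOR
\STATE Return $\bar\x=\frac2{K(K+1)}\sum_{k=1}^Kk\x_k$;
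\end{algorithmic}
\end{algorithm}

\begin{algorithm}[htb]
\caption{XQESGD}\label{alg:main}
\begin{algorithmic}
\STATE Input: radii $\rho_1,\dots,\rho_T$ with $\rho_1\ge D$, and one rule per epoch;
\STATE Let $\w_1=\0$, $m=\lceil16\ln N\rceil$ and $K=\lfloor N/\ln^3N\rfloor$;
\FOR{$t=1$ to $T-1$}
\STATE Call $\mathrm{Run}(\w_t,\rho_t,\text{rule}_t,K)$ $m$ times;
\STATE Let $\w_{t+1}$ be a result that has more than $m/2$ results within distance $2\rho_{t+1}/3$ (the first result if there is none), and broadcast it;
\ENDFOR
\STATE Return $\mathrm{Run}(\w_T,\rho_T,\text{rule}_T,\lfloor N/2\rfloor)$;
\end{algorithmic}
\end{algorithm}

By Lemma~\ref{lem:quant}(iv), XQESGD uses $b$ bits whenever $b\ge3$. It makes at most $N$ queries if $T\le\ln N$ and $N$ is large. A worker needs only the current center, the seed and the step number to decode a message.

\section{Convergence analysis}
Consider one step of Algorithm~\ref{alg:run} at a point $\x$, and condition on the past. By Lemma~\ref{lem:quant}(i), the query is $\x+s\Z$, where $\Z=2\U/\sqrt d$ is symmetric, independent of $(s,a)$, and satisfies $\|\Z\|\le1$. With $F$ as in (\ref{eq:F}),
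\begin{align}\label{eq:moments}
\EB\hat\g=\EB[aF(s)],\qquad
\EB\|\hat\g\|^2\le\EB\big[a^2\big(\sigma^2+L^2(\|\x-\w^*\|+s)^2\big)\big].
\end{align}
The function $F$ is even. If $f\in\AM$, it is also holomorphic and $L$-Lipschitz on the strip $|\im s|<R$. The next two lemmas bound the bias $\|\EB\hat\g-\nabla f(\x)\|$. Neither uses convexity.

\begin{lemma}\label{lem:diff}
For $f\in\SM_p$ or $f\in\GM_\gamma$, the rule $\mathsf D_n$ has bias at most $LRM_n(r/R)^n$. The rule $\mathsf D_1$ also has bias at most $LM_2r^2/(2R)$.
\end{lemma}
\begin{proof}
We have $F(0)-\EB[aF(s)]=\sum_{j=0}^n(-1)^j\binom njF(jr)$. This is an $n$th finite difference, so its norm is at most $r^n\sup\|F^{(n)}\|\le r^nLR^{1-n}M_n$. The second claim follows from $F'(0)=\0$ and Taylor's formula.
\end{proof}

\begin{lemma}\label{lem:harm}
Let $F$ be any even, holomorphic, $L$-Lipschitz map from the strip $|\im s|<R$ to $\CB^d$ that is real on the real axis. Under the rule $\mathsf H_\Gamma$,
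\begin{align*}
\|\EB[aF(s)]-F(0)\|&\le\Gamma^{-\omega}\big(\|F(0)\|+L(r+2R)\big),\\
\EB[a^2s^2]&\le2\Gamma^{2-2\omega}r(r+R),\\
\EB[|a|s^3]&\le C\Gamma^{1-\omega}(r+R)^3 .
\end{align*}
\end{lemma}
\begin{proof}
Since $F$ is Lipschitz, it extends continuously to the closed strip. The map $s\mapsto\cosh\psi s$ sends the closed strip properly onto the closed right half-plane, sends the interior onto the interior, and identifies only $s$ with $-s$. Hence $F(s)=\tilde F(\cosh\psi s)$, where $\tilde F$ is holomorphic on the open half-plane and continuous on its closure.

Put $G(\zeta)=\tilde F(A\cos\zeta)$ for $0\le\re\zeta\le\pi/2$. Then $G(\zeta_0)=F(0)$, and $G(i\tau)=F(s)$ for the scale $s$ that the rule assigns to $\tau$. If $\cosh\psi s=A\cos\zeta$, then $\sinh|\re\psi s|\le A\cosh(\im\zeta)$, so $G$ grows at most linearly. Poisson's formula therefore applies to $e^{\lambda(\zeta_0-\zeta)}G(\zeta)$ and gives
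\[
F(0)=\Gamma^{1-\omega}\int e^{-i\lambda\tau}G(i\tau)P_0(\tau)\,d\tau
+\Gamma^{-\omega}\int e^{-i\lambda\tau}G(\tfrac\pi2+i\tau)P_1(\tau)\,d\tau .
\]
The real part of the first term is $\EB[aF(s)]$, so it remains to bound the second.

Since $\int_\RB\tau^2/\sinh^2\tau\,d\tau=\pi^2/3$, and $\zeta_0\le\psi r$ by (\ref{eq:omegafacts}),
\begin{align}\label{eq:tau}
\int\tau^2P_j(\tau)\,d\tau\le\frac\pi6\sin2\zeta_0\le\min\{1,\pi\psi r/3\},\qquad j=0,1.
\end{align}
On the right edge, $G(\frac\pi2+i\tau)=F(x+iR)$ for a real $x$ with
\[
\sinh|\psi x|=A\sinh|\tau|\le\sinh(\psi r+|\tau|).
\]
The norm of $G$ there is thus at most $\|F(0)\|+L(r+R+|\tau|/\psi)$. Together with (\ref{eq:tau}) and $1/\psi\le R$, this proves the first bound.

On the left edge, $A\cosh\tau\le\cosh(\psi r+|\tau|)$ gives $s\le r+|\tau|/\psi$. By (\ref{eq:tau}), $\int s^2P_0\le2r^2+4rR/3$, which proves the second bound. The third follows in the same way from $\int|\tau|^3/\sinh^2\tau\,d\tau<\infty$.
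\end{proof}

For $f\in\AM$, $\x\in\WM$ and $r\le D$, Lemma~\ref{lem:harm} and (\ref{eq:moments}) show that under $\mathsf H_\Gamma$
\begin{align}\label{eq:tradeoff}
\|\EB\hat\g-\nabla f(\x)\|\le C\Gamma^{-\omega},\qquad\EB\|\hat\g\|^2\le C\Gamma^{2-2\omega}.
\end{align}
To turn such bounds into error bounds, we add a bias term to the argument of \citet{lsb12}.

\begin{lemma}\label{lem:sgd}
Let $\w^*\in\XM$. Suppose that, given the past, each $\hat\g_k$ has bias at most $\beta$ and second moment at most $V$. Then the iteration in Algorithm~\ref{alg:run} satisfies
\[
\EB f(\bar\x)-f(\w^*)\le\frac{4V}{\mu K}+\frac{\beta^2}\mu .
\]
\end{lemma}
\begin{proof}
Let $e_k=\EB\|\x_k-\w^*\|^2$, $E_k=\EB f(\x_k)-f(\w^*)$ and $\eta_k=4/(\mu(k+1))$. Strong convexity and the inequality $2\beta y\le\mu y^2/2+2\beta^2/\mu$ give
\[
e_{k+1}\le(1-\mu\eta_k/2)e_k-2\eta_kE_k+2\eta_k\beta^2/\mu+\eta_k^2V .
\]
Hence $kE_k\le\frac\mu8\big(k(k-1)e_k-k(k+1)e_{k+1}\big)+k\beta^2/\mu+2V/\mu$. Sum over $k$ and use convexity.
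\end{proof}

\begin{lemma}\label{lem:epochs}
Let $T\le\ln N$. Suppose that whenever $\w^*\in B(\w_t,\rho_t)$, the estimates in epoch $t$ have bias at most $\beta_t$ and second moment at most $V_t$. Suppose also that
\begin{align}\label{eq:radii}
\rho_{t+1}\ge\frac{17}\mu\big(\sqrt{V_t/K}+\beta_t\big)\ \ (t<T),\qquad V_T=\sigma^2+o(1),\qquad\beta_T=o(N^{-1/2}).
\end{align}
Then XQESGD has error at most $9\sigma^2/(\mu N)$ for large $N$.
\end{lemma}
\begin{proof}
We have $\w^*\in B(\w_1,\rho_1)$. Assume $\w^*\in B(\w_t,\rho_t)$ with $t<T$. By Lemma~\ref{lem:sgd} and strong convexity, each run satisfies, given the earlier runs,
\[
\EB\|\bar\x-\w^*\|^2\le(8V_t/K+2\beta_t^2)/\mu^2\le\rho_{t+1}^2/36 .
\]
So it ends within $\rho_{t+1}/3$ of $\w^*$ with conditional probability at least $3/4$. By the Azuma--Hoeffding inequality, more than half of the runs do so, except with probability $e^{-m/8}\le N^{-2}$. In that case each of these good results passes the majority test, and any result that passes is within $2\rho_{t+1}/3$ of a good one. Hence $\w^*\in B(\w_{t+1},\rho_{t+1})$.

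The output always lies in $\WM$, where $f-f(\w^*)\le2LD^2$. The error is therefore at most
\[
\frac{4V_T}{\mu\lfloor N/2\rfloor}+\frac{\beta_T^2}\mu+\frac{2LD^2T}{N^2}=\frac{(8+o(1))\sigma^2}{\mu N}.\qedhere
\]
\end{proof}

We can now choose the rules and radii for each class. Assumptions~\ref{ass:convex} and~\ref{ass:noise} are in force throughout.

\begin{theorem}\label{thm:two}
Fix $b\ge3$. For large $N$ and every $d$, XQESGD with $T=2$ has error at most $9\sigma^2/(\mu N)$ on $\AM$.
\end{theorem}
\begin{proof}
Let $r_t=4.5\rho_t2^{-b}\le\rho_t$ and $\omega_t=\omega(r_t/R)$. In the first epoch take $\rho_1=D$ and the rule $\mathsf H_{\sqrt K}$. Then $\omega_1$ is a positive constant, and (\ref{eq:tradeoff}) gives $\sqrt{V_1/K}+\beta_1\le CK^{-\omega_1/2}$. So $\rho_2=N^{-\omega_1/3}$ satisfies (\ref{eq:radii}) for large $N$.

In the second epoch take the rule $\mathsf H_N$. Since $1-\omega_2\le\rho_2/R$, we have $N^{1-\omega_2}\to1$. By (\ref{eq:tradeoff}), $\beta_2=O(1/N)$. By (\ref{eq:moments}) and Lemma~\ref{lem:harm}, we may take
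\[
V_2=N^{2-2\omega_2}\big(\sigma^2+8L^2\rho_2^2+4L^2r_2(r_2+R)\big)=\sigma^2+o(1).
\]
Lemma~\ref{lem:epochs} completes the proof.
\end{proof}

\begin{theorem}\label{thm:many}
Fix $b$ such that
\begin{align}\label{eq:b0}
2^b\ge\max\{153L/\mu,\ 5e^{8\gamma}D/R\},
\end{align}
where $\gamma=1$ in the case of $\SM_p$. For large $N$ and every $d$, XQESGD has error at most $9\sigma^2/(\mu N)$ with $T\le\log_p\ln N+2$ on $\SM_p$ for $p\ge2$, and with $T\le\log^*N$ on $\GM_\gamma$.
\end{theorem}
\begin{proof}
We specify $\nu_t=r_t/R$, which determines $\rho_t=2^bR\nu_t/4.5$. The last epoch $T$ is the first one with $\nu_T=N^{-1/3}$. Each epoch $t<T$ uses a rule $\mathsf D_{n_t}$ with $n_t\le\frac18\ln N$, chosen so that
\begin{align}\label{eq:step}
M_{n_t}\nu_t^{n_t}\le\nu_{t+1}.
\end{align}

For $\SM_p$, take $\nu_t=\max\{\exp(-p^{t-1}),N^{-1/3}\}$ and $n_t=p$. Then (\ref{eq:step}) holds and $T\le\log_p\ln N+2$.

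For $\GM_\gamma$, let $y_1=e^4$ and $y_{t+1}=e^{y_t}$, and take
\[
\nu_t=\max\{y_t^{-2\gamma},N^{-1/3}\},\qquad n_t=\lfloor\min\{y_t,\tfrac18\ln N\}\rfloor .
\]
For $t<T$, the left side of (\ref{eq:step}) is at most $(n_t^\gamma y_t^{-2\gamma})^{n_t}\le e^{-4\gamma n_t}$. If $n_t=\lfloor y_t\rfloor$, this is at most $e^{-2\gamma y_t}=y_{t+1}^{-2\gamma}$. Otherwise it is at most $N^{-1/3}$ for large $N$. So (\ref{eq:step}) holds. Since $y_{\log^*N}\ge N$, we have $T\le\log^*N$.

In both cases (\ref{eq:b0}) gives $\rho_1\ge D$. For $t<T$, Lemma~\ref{lem:diff} and (\ref{eq:step}) give $\beta_t\le LR\nu_{t+1}$. By (\ref{eq:moments}) and $2^{n_t}\le N^{0.09}$, for large $N$,
\[
\sqrt{V_t/K}\le Cn_t2^{n_t}/\sqrt K\le LRN^{-1/3}\le LR\nu_{t+1}.
\]
The first condition in (\ref{eq:radii}) now follows from $2^b/4.5\ge34L/\mu$.

The last epoch uses $\mathsf D_1$. Both $r_T$ and $\rho_T$ are $O(N^{-1/3})$, and $M_2<\infty$. So $\beta_T=O(N^{-2/3})$ by Lemma~\ref{lem:diff}, and $V_T=\sigma^2+o(1)$ by (\ref{eq:moments}). Lemma~\ref{lem:epochs} applies.
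\end{proof}

We turn to a single epoch. Here coordinatewise coding is enough. Part (b) below uses only the unshifted grids of QESGD.

\begin{theorem}\label{thm:one}
Let $\delta=2W/\ell$ for an integer $\ell\ge1$, and let $N$ be large. In each of the following cases, there is a one-epoch method with error at most $CN^{-\omega(r/R)}$ on $\AM$.
\begin{enumerate}
\item[(a)] $r=\delta\sqrt{d/12}$ and $d\ge9\ln^3N$. Each codebook lies in a shifted grid of spacing at least $\delta$ and has at most $\ell+1$ values per coordinate.
\item[(b)] $r=\delta\sqrt d/2$, $d\ge N$ and $\ell$ is even. Each codebook lies in $\delta\ZB^d$ and has at most $\ell+3$ values per coordinate.
\end{enumerate}
\end{theorem}
\begin{proof}
We run the iteration of Algorithm~\ref{alg:run} with $\XM=\WM$, $\x_1=\0$, $K=N$ and the rule $\mathsf H_{\sqrt N}$, but with the gaps and quantizers given below. By Lemma~\ref{lem:sgd}, it suffices to verify (\ref{eq:tradeoff}) with $\Gamma=\sqrt N$.

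(a) Use the gap $r_+=r\sqrt{1+\epsilon}\le D$. At scale $s$, dither with spacing $\delta s/r_+$. Lemma~\ref{lem:quant}(iii) bounds the number of values. The query is $\x+s\Z$ with $\Z=\delta\U/r_+$. The server knows $\Z$, and it sets $\hat\g=\0$ if $\|\Z\|>1$.

Apply Lemma~\ref{lem:harm} to $F(s)=\EB[\mathbf 1_{\|\Z\|\le1}\nabla f(\x+s\Z)]$. By Lemma~\ref{lem:quant}(ii), $\|F(0)-\nabla f(\x)\|\le2LDN^{-2}$. This gives (\ref{eq:tradeoff}) with exponent $\omega(r_+/R)$. By (\ref{eq:omegafacts}), replacing $r_+$ by $r$ costs a constant factor.

(b) Use the gap $r=D/\ell$. At scale $s$ let $\Delta=\lfloor s/r\rfloor\delta$, so that $\Delta^2/4\le s^2/d\le\Delta^2$. Independently for each $i$, round $x_i$ without bias to a neighboring point of $\Delta\ZB$. This has some variance $v_i\le\Delta^2/4$. Then add $\Delta$ or $-\Delta$, each with probability $(s^2/d-v_i)/(2\Delta^2)$. The result $q_i$ is $\Delta$ times an integer of absolute value at most $\ell/2+1$. The error $q_i-x_i$ has mean $0$, variance $s^2/d$, and absolute value at most $4s/\sqrt d$.

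Let $\Z$ be uniform on $\{\pm d^{-1/2}\}^d$, and define $F$ by (\ref{eq:F}). Replace $q_i-x_i$ by $sZ_i$, one coordinate at a time, as in Lindeberg's method. The first two moments agree, and $\|\partial_i^3\nabla f\|\le2L/R^2$ by Cauchy's estimate. So Taylor's formula gives
\[
\|\EB[\nabla f(\q)\mid s]-F(s)\|\le\frac{2Ls^3}{R^2\sqrt d}.
\]
By the last bound of Lemma~\ref{lem:harm}, this adds at most $CN^{(1-\omega)/2}/\sqrt d\le CN^{-\omega/2}$ to the bias. The second moment is bounded as before, since $\|\q-\x\|\le4s$.
\end{proof}

With $\ell=2^b-1$, part (a) gives a polynomial rate for every $b\ge1$. For instance, if $D/R=10$, the exponent is about $0.64$ for $b=4$ and $0.98$ for $b=8$.

\section{Lower bounds}
In this section, a lower bound on the error on a class means that the bound holds for some problem in that class satisfying Assumptions~\ref{ass:convex} and~\ref{ass:noise}. Let $\bar\mu=(L+\mu)/2$. We first show that a random point is far from any given codebook.

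\begin{lemma}\label{lem:hole}
\begin{enumerate}
\item[(i)] If $\bt$ is uniform on a cube of side $h$ and $|\CM|\le\ell^d$, then
\[
\PB(\dist(\bt,\CM)\le r)\le\big(\ell r\sqrt{2\pi e/d}/h\big)^d .
\]
\item[(ii)] Let $\delta=2W/\ell$ for an integer $\ell\ge1$, let $d\ge9\ln^3N$, and let $\bt$ be uniform on $(1-\epsilon)\WM$. Suppose $\CM$ lies in a shifted grid of spacing at least $\delta$, or has at most $\ell$ values per coordinate. Then
\[
\PB\big(\dist(\bt,\CM)\le(1-\epsilon)^{3/2}\delta\sqrt{d/12}\big)\le N^{-2}.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Part (i) compares the volume of $\ell^d$ balls with that of the cube.

For (ii), let $\CM_i$ be the set of $i$th coordinates of $\CM$. The points of $[-W,W]$ within distance $y$ of $\CM_i$ have measure at most $2y\ell$. For a grid, this holds because $\ell$ periods cover the interval. So the independent variables $\dist(\theta_i,\CM_i)$ stochastically dominate $(1-\epsilon)\delta|U_i|$. Now apply Lemma~\ref{lem:quant}(ii).
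\end{proof}

The classes $\SM_p$ and $\GM_\gamma$ allow compactly supported perturbations. We hide one in a hole of the first epoch, a smaller one in a hole of the second epoch, and so on.

\begin{theorem}\label{thm:manylower}
Fix $b\ge1$. Let $N$ be large and $d\ge3\ln N$. Suppose that a $T$-epoch method using $b$ bits has error at most $N^{-1/2}$ on the whole class, even if only with exact gradients. Then
\[
T\ge c\ln N\ \text{ for }\SM_1,\qquad
T\ge\log_p\ln N-C\ \text{ for }\SM_p,\ p\ge2,\qquad
T\ge\log^*N-C\ \text{ for }\GM_\gamma .
\]
\end{theorem}
\begin{proof}
We may assume $T\le N$. Let $\gamma_0=(\gamma-1)/2$ for $\GM_\gamma$, and $\gamma_0=1$ for $\SM_p$.

\emph{One perturbation.} There is a smooth function $\chi$ that equals $1$ on $(-\infty,\frac14]$, vanishes on $[1,\infty)$, and satisfies $|\chi^{(n)}|\le C^{n+1}(n!)^{1+\gamma_0}$ for all $n$ \citep[Theorem 1.3.5]{hormander}. For $\|\v\|\le1$, put $H_\v(\z)=(\v^T\z)\chi(\|\z\|^2)$. For $\|\z\|\le1$ and $\|\u\|=1$,
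\[
\frac{d^n}{dy^n}\chi(\|\z+y\u\|^2)\Big|_{y=0}
=\sum_{0\le j\le n/2}\binom{n-j}j\frac{n!}{(n-j)!}\,\chi^{(n-j)}(\|\z\|^2)\,(2\z^T\u)^{n-2j}.
\]
This is at most $C^{n+1}(n!)^{1+\gamma_0}$ in absolute value. By Leibniz's rule, there is $C_1$, independent of $d$, such that $\bar\mu\|\nabla^{n+1}H_\v\|\le C_1^n(n!)^{1+\gamma_0}$ for all $n\ge1$. Define
\[
\varphi(r)=\min\Big\{\frac r4,\ \inf_{n\ge1}\frac{L-\mu}2\cdot\frac{R^{1-n}M_nr^n}{C_1^n(n!)^{1+\gamma_0}}\Big\}.
\]
The function $\z\mapsto\bar\mu\varphi(r)rH_\v(\z/r)$ vanishes for $\|\z\|\ge r$. For $\|\z\|\le r/2$ it is linear, with gradient $\bar\mu\varphi(r)\v$. Its derivative of order $n+1$ has norm at most $\frac{L-\mu}2R^{1-n}M_n$. For $0<r\le D$,
\begin{align}\label{eq:phi}
\varphi(r)\ge cr^p\ \text{ for }\SM_p,\qquad\varphi(r)\ge\exp(-Cr^{-1/\gamma_0})\ \text{ for }\GM_\gamma .
\end{align}
The second bound uses $(n!)^{\gamma_0}x^n\ge\exp(-\gamma_0x^{-1/\gamma_0})$, which is a form of $y^n/n!\le e^y$.

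\emph{Nested perturbations.} Let $\v_1,\dots,\v_{T+1}$ be independent and uniform on $[-d^{-1/2},d^{-1/2}]^d$. Starting from $\rho_1=D/2$ and $\bt_0=\0$, set
\[
r_t=2^{-b}\rho_t/6,\qquad\rho_{t+1}=\varphi(r_t),\qquad\bt_t=\bt_{t-1}+\rho_t\v_t,
\]
and
\[
f^{(t)}(\w)=\frac{\bar\mu}2\|\w-\bt_1\|^2-\sum_{j=1}^{t-1}\bar\mu\rho_{j+1}r_jH_{\v_{j+1}}\Big(\frac{\w-\bt_j}{r_j}\Big).
\]
The hard function is $f=f^{(T+1)}$. Since $\rho_{j+1}\le r_j/4$, the ball $B(\bt_{j+1},r_{j+1})$ lies in the interior of $B(\bt_j,r_j/2)$. So at each point, at most one term of the sum has nonzero derivatives of order two or more. Hence $f$ is $\mu$-strongly convex and $L$-smooth, and it lies in the given class. Its gradient vanishes at $\bt_{T+1}$, and this point is in $\WM$ because $\sum_t\rho_t\le D$. Moreover, $f=f^{(t)}$ outside $B(\bt_t,r_t)$.

\emph{Each epoch uncovers only one level.} Consider an auxiliary run in which the queries of epoch $t$ are answered by $\nabla f^{(t)}$. The function $f^{(t)}$ depends only on $\v_1,\dots,\v_t$. So the codebooks of epoch $t$ in this run depend only on the seed and $\v_1,\dots,\v_{t-1}$. Given these, $\bt_t$ is uniform on a cube of side $2\rho_t/\sqrt d$. By Lemma~\ref{lem:hole}(i), each of these codebooks meets $B(\bt_t,r_t)$ with probability at most $(\sqrt{2\pi e}/12)^d\le e^{-d}$. In the same way, the output is within $\rho_{T+1}/6$ of $\bt_{T+1}$ with probability at most $e^{-d}$.

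With probability at least $1-(N^2+1)e^{-d}\ge1/2$, none of these events occurs. Then every answer in the auxiliary run equals $\nabla f$ at the query, so the auxiliary run coincides with the true run. The average error is therefore at least $\mu\rho_{T+1}^2/144$. This forces $\rho_{T+1}\le CN^{-1/4}$.

\emph{Solving the recursion.} For $\SM_p$, (\ref{eq:phi}) gives $\ln(1/\rho_{t+1})\le p\ln(1/\rho_t)+C$. So $\ln(1/\rho_{T+1})$ is at most $CT$ if $p=1$, and at most $Cp^T$ if $p\ge2$. This proves the first two claims.

For $\GM_\gamma$, let $z_t=\Lambda\rho_t^{-1/\gamma_0}$ for a constant $\Lambda$. By (\ref{eq:phi}), $z_{t+1}\le\Lambda\exp(Cz_t/\Lambda)$ with $C$ independent of $\Lambda$. Choose $\Lambda\ge2C$ so large that $\Lambda D^{-1/\gamma_0}\ge2\ln\Lambda$. Then $z_{t+1}\le e^{z_t}$, and hence $\log^*z_{T+1}\le T+\log^*z_1$. On the other hand, $z_{T+1}\ge cN^{1/(4\gamma_0)}\ge\ln N$ for large $N$. This proves the last claim.
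\end{proof}

An analytic perturbation cannot vanish outside a hole. It can, however, be smaller there than the statistical noise. The next lemma builds such a perturbation from the conformal map behind the harmonic rule.

\begin{lemma}\label{lem:hide}
Let $0<r\le D$ and let $N$ be large. Consider a one-epoch method and a random point $\bt\in(1-\epsilon)\WM$ that is independent of its seed. Suppose that with probability at least $1/2$, all codebooks are at distance at least $r$ from $\bt$. Then the error of the method on $\AM$ is at least $cN^{-\omega(r/R)}/\ln^4N$.
\end{lemma}
\begin{proof}
\emph{A function of one variable.} Put $R'=(1+\epsilon)R$ and $\omega'=\omega(r/R')$. Define $\psi,A,\zeta_0,\lambda$ by (\ref{eq:conformal}), with $R',\omega'$ in place of $R,\omega$ and with $\Gamma=\sqrt N$. On $|\re\zeta|<\pi/2$, the even function $\cosh\lambda\zeta$ is a holomorphic function of $\cos\zeta$, which ranges over the open right half-plane. So
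\[
\Phi(s)=\cosh\lambda\zeta,\qquad\text{where }\cosh\psi s=A\cos\zeta,
\]
defines an even holomorphic function on $|\im s|<R'$ that is real on the real axis. It satisfies
\[
|\Phi|\le\sqrt N,\qquad\Phi(0)=\cosh\lambda\zeta_0\ge\tfrac12N^{(1-\omega')/2}.
\]
For real $s\ge r$ we have $\Phi(s)=\cos\lambda\tau$, where $\cosh\psi s=A\cosh\tau$ and $\tau\ge0$. Since $|\sin\lambda\tau|\le\lambda\sinh\tau$, it follows that $|\Phi(s)|\le1$ and $|\Phi'(s)|\le\lambda^2\psi\sinh\psi s$. Hence $\Psi(s)=e^{-s^2/R^2}\Phi(s)$ satisfies
\begin{align}\label{eq:small}
|\Psi(s)|+s|\Psi'(s)|\le C\ln^2N\qquad(s\ge r).
\end{align}

\emph{The hard functions.} Let $\alpha=\alpha_0/(\sqrt N\ln^2N)$ for a small constant $\alpha_0$. For a real unit vector $\v$, put
\[
h_\v(\z)=\alpha\,(\v^T\z)\,\Psi\big(\sqrt{\z^T\z}\big),\qquad
f_{\bt,\v}(\w)=\frac{\bar\mu}2\|\w-\bt\|^2-h_\v(\w-\bt).
\]
For $\z=\x+i\y$ we have
\[
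\big(\im\sqrt{\z^T\z}\big)^2=\tfrac12\big(|\z^T\z|-\re\z^T\z\big)\le\|\y\|^2 .
\]
Since $\Psi$ is even, $h_\v$ is holomorphic on the tube of radius $R'$. On that tube,
\[
|h_\v(\z)|\le\alpha\sqrt N\|\z\|e^{(\|\y\|^2-\|\x\|^2)/R^2}\le C\alpha\sqrt N .
\]
Cauchy's estimate on bidiscs of radius $\epsilon R/2$ gives $\|\nabla^2h_\v\|\le C\alpha\sqrt N/\epsilon^2=C\alpha_0$ on the tube of radius $R$. Choose $\alpha_0$ so that this is at most $(L-\mu)/2$. Then $f_{\bt,\v}$ is $\mu$-strongly convex and lies in $\AM$.

By rotational symmetry, its minimizer is $\bt+\xi\v$, where the number $\xi$ does not depend on $\v$. Since $\|\nabla f_{\bt,\v}(\bt)\|=\alpha\Phi(0)$,
\[
\alpha\Phi(0)/L\le|\xi|\le\alpha\Phi(0)/\mu\le\epsilon D
\]
for large $N$. In particular, the minimizer is in $\WM$ when $\v\in\{\pm d^{-1/2}\}^d$.

\emph{Indistinguishability.} We use Assouad's method \citep[Section 2.7]{tsybakov}. Draw $\v$ uniformly from $\{\pm d^{-1/2}\}^d$, and add independent $\mathcal N(\0,\sigma^2I/d)$ noise to each gradient. Condition on the seed and on $\bt$, and assume that all codebooks are at distance at least $r$ from $\bt$.

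Changing the sign of $v_i$ changes the gradient at a query $\q$ by $\pm2d^{-1/2}\nabla h_{\e_i}(\q-\bt)$, where $\e_i$ is the $i$th basis vector. By (\ref{eq:small}), this change has norm at most $C\alpha_0/\sqrt{dN}$. By the chain rule, the Kullback--Leibler divergence between the two transcripts is at most
\[
N\cdot\frac d{2\sigma^2}\cdot\frac{C^2\alpha_0^2}{dN}\le\frac12
\]
if $\alpha_0$ is small enough. By Pinsker's inequality, any guess of the sign of $v_i$ is then wrong with probability at least $1/4$. Applying this to the sign of $(\hat w_i-\theta_i)/\xi$ and summing over $i$ gives $\EB\|\hat\w-\w^*\|^2\ge\xi^2/4$.

Removing the conditioning, the average error is at least $\mu\xi^2/16\ge cN^{-\omega'}/\ln^4N$. By (\ref{eq:omegafacts}) we may replace $\omega'$ by $\omega(r/R)$.
\end{proof}

\begin{theorem}\label{thm:onelower}
Let $\delta=2W/\ell$ for an integer $\ell\ge1$, and let $N$ be large. In each of the following cases, every one-epoch method has error at least $cN^{-\omega(r/R)}/\ln^4N$ on $\AM$.
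\begin{enumerate}
\item[(a)] $r=\delta\sqrt{d/12}$ and $d\ge9\ln^3N$. Each codebook lies in a shifted grid of spacing at least $\delta$, or has at most $\ell$ values per coordinate.
\item[(b)] $r=\delta\sqrt d/2$ and $\ell\ge2$. Each codebook lies in $\delta\ZB^d$.
\item[(c)] $r=\delta\sqrt{d/(2\pi e)}$ and $d\ge9\ln^3N$. Each codebook has at most $\ell^d$ points.
\end{enumerate}
\end{theorem}
\begin{proof}
In case (b), apply Lemma~\ref{lem:hide} with $\bt=(\delta/2,\dots,\delta/2)$.

In the other cases, let $\bt$ be uniform on $(1-\epsilon)\WM$. The codebooks depend only on the seed. By Lemma~\ref{lem:hole}, a given codebook comes within $(1-\epsilon)^2r$ of $\bt$ with probability at most $N^{-2}$ in case (a), and at most $(1-\epsilon)^d\le N^{-2}$ in case (c). Take a union bound over the $N$ codebooks, apply Lemma~\ref{lem:hide} with $(1-\epsilon)^2r$, and use (\ref{eq:omegafacts}).
\end{proof}

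Thus both exponents in Theorem~\ref{thm:one} are exact for their grids. Other formats gain little. By case (a), no coordinatewise quantizer with $\ell$ levels has a better exponent than dithering with $\ell+1$ levels. By case (c), a general vector quantizer can reduce $r$ by at most a further factor $\sqrt{\pi e/6}$, which is worth less than $0.26$ bit per coordinate.

\begin{corollary}
Let $N$ be large.
\begin{enumerate}
\item[(i)] Let $d\ge3\ln N$. Fix $b$ satisfying (\ref{eq:b0}) for $\SM_p$ and $\GM_\gamma$, and $b\ge3$ for $\AM$. Then $T^*=\log_p\ln N+O(1)$ on $\SM_p$ for $p\ge2$, $T^*=\log^*N+O(1)$ on $\GM_\gamma$, and $T^*=2$ on $\AM$.
\item[(ii)] Let $d\ge9\ln^3N$. For error $O(1/N)$ on $\AM$ in one epoch, $b=\lceil\log_2\ln N\rceil$ is sufficient, and $b\ge\log_2\ln N-\log_2\ln\ln N-O(1)$ is necessary.
\end{enumerate}
\end{corollary}
\begin{proof}
(i) By Theorems~\ref{thm:two}, \ref{thm:many} and~\ref{thm:manylower}, it remains to exclude $T=1$ on $\AM$. Let $\bt$ be uniform on $\frac12\WM$ and let $r=2^{-b}D/12$. By Lemma~\ref{lem:hole}(i), all codebooks are at distance at least $r$ from $\bt$ with probability at least $1-Ne^{-d}\ge1/2$. Lemma~\ref{lem:hide} then gives a lower bound with a fixed exponent $\omega(r/R)<1$.

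(ii) For sufficiency, use Theorem~\ref{thm:one}(a) with $\ell=2^b-1$. By (\ref{eq:omegafacts}), $1-\omega\le C2^{-b}\le C/\ln N$. For necessity, use Theorem~\ref{thm:onelower}(c) with $\ell=2^b$. An error $O(1/N)$ requires $N^{1-\omega}=O(\ln^4N)$, while (\ref{eq:omegafacts}) gives $1-\omega\ge c2^{-b}$.
\end{proof}

\section{Conclusion}
We have determined, up to an additive constant, how many epochs are needed to match SGD with quantized parameters on three classes of strongly convex problems, at a large enough constant bit width and in dimension at least $3\ln N$. For the analytic class one re-centering is necessary and sufficient. Without it, the exact rate exponent on uniform grids in high dimension is the harmonic measure (\ref{eq:omega}). The results are asymptotic in $N$, assume a full-precision server and unquantized gradients, and have not been tested experimentally. The factor $\ln^4N$ between the one-epoch bounds, and the exact one-epoch exponent for general vector quantizers, remain open.

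\end{document}
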